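# Tight Convex Bounds for Sums of Heterogeneous Random Variables: The Price of Convexity in Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear chance constraints whose coefficients are independent and known only through their means, variances and upper bounds. We determine, up to absolute constants, how much of the risk level a convex conservative approximation has to give up. For each level $\tau$, we construct a conic constraint of nearly linear size that accepts only decisions of worst-case risk at most $\tau$, and accepts every decision of worst-case risk at most $\kappa\tau^{4/3}$. The constant $\kappa$ is absolute, and no slack is added to the constraint. The order $\tau^{4/3}$ cannot be improved by any convex set, nor by any polynomial-time method unless P = NP. When only means and supports are known, the same statements hold with exponent $3/2$. In comparison, the refined Bennett approximation admits no such guarantee with any exponent, and the worst-case CVaR approximation misses the optimal exponent.

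## 1 Introduction

The inequalities of Hoeffding [11] and Bennett [2] turn partial information on independent random variables into a bound on the tail of their sum. Since the work of Pintér [17] and of Nemirovski and Shapiro [16], they have served to replace a chance constraint by a convex constraint that implies it. Jacquet and Zorgati [13] develop this approach with the sharpest estimate of the moment-generating function for heterogeneous variances and upper bounds, and observe gains on knapsack and Support Vector Machine problems. Their work leads to the question studied here: *how tight can a convex approximation of such a constraint be?*

Let $\alpha\in\{1,2\}$ and $b,\sigma\in(0,\infty)^N$. A random vector $X$ is *admissible* if its coordinates are independent and centered, $X_k\le b_k$, and

$$X_k\ge-\sigma_k\quad(\text{first-order model, }\alpha=1),\qquad \mathbb E[X_k^2]\le\sigma_k^2\quad(\text{second-order model, }\alpha=2).\tag{1}$$

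The *risk* of a decision $(\lambda,d)\in\mathbb R_+^N\times\mathbb R$ and the exact feasible set are

$$p(\lambda,d)=\sup_{X\text{ admissible}}\mathbb P[\langle\lambda,X\rangle>d],\qquad F_\tau=\{(\lambda,d):p(\lambda,d)\le\tau\}.$$

The set $F_\tau$ is not convex in general. We measure the quality of a convex subset of $F_\tau$ by the largest $\tau'$ for which it contains $F_{\tau'}$.

Several lines of work are related to this question. Bentkus [3] obtains bounds that are sharp up to a constant, at lattice thresholds, in homogeneous settings. Hahn and Klass [10] show that, for i.i.d. variables of known law, a truncated exponential bound is sharp up to squaring. Loper and Regier [14] compute the best Chernoff bound for heterogeneous supports, and Moucer, Taylor and Bach [15] develop variational and semidefinite relaxations of the moment problem under independence. These works concern a fixed sum, and do not ask for the best bound that is convex in the weights.

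On the optimization side, the Conditional Value-at-Risk (CVaR) is the best approximation obtained from a convex majorant of the indicator function [16]. For a known log-concave law it loses only a factor $e$ in risk, by Grünbaum's inequality [9]. Deo and Murthy [4] quantify its cost as $\tau\to0$ in a fixed model. To our knowledge, no guarantee on the risk level that is uniform in $N$, $b$ and $\sigma$ was available for the models (1).

Our answer is governed by the exponent

$$\eta=\frac{\alpha+2}{\alpha+1},$$

which equals $4/3$ in the second-order model and $3/2$ in the first-order model. We construct a convex function $\rho_\tau$ such that

$$F_{\kappa\tau^{\eta}}\ \subseteq\ \{(\lambda,d):\rho_\tau(\lambda)\le d\}\ \subseteq\ F_\tau,\tag{2}$$

where $\kappa>0$ is absolute (Theorem 3.6). The middle set has a conic formulation of size $O(N\ln(2N)\ln(2/\tau))$. Conversely, there is an absolute $C$ such that, on some instances, no convex set lies between $F_{C\tau^\eta}$ and $F_\tau$ (Theorem 2.6). Distinguishing these two risk levels is also NP-hard (Theorem 4.2). The Chernoff approximation of [13, 16] has no finite exponent, and the exponent of CVaR is at least $1+1/\alpha>\eta$ (Proposition 2.3).

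The exponent arises as follows. Suppose that one large coordinate, among many candidates, occurs with probability $\tau$ and typically misses the threshold by a relative amount $\delta$. If it meets the threshold on average, then the threshold is passed with probability of order $\tau\delta$ at least. The gap can also be filled by a second, smaller coordinate, with total probability of order $\tau\cdot\tau/\delta^\alpha$. The larger of these two numbers is at least $\tau^\eta$. The proof shows that, however many scales are present, this loss has to be paid only once.

Section 2 recalls the classical bounds and proves the negative results. Section 3 constructs $\rho_\tau$ and proves (2). Section 4 gives the consequences for chance-constrained programs, and the conic formulation is in Appendix A.

**Notations.** We write $x_+=\max(x,0)$. For a vector $w$ and a set $G$ of indices, $w_G$ is the restriction of $w$ to $G$, extended by zero, and $w(G)=\sum_{k\in G}w_k$. The norm $\|\cdot\|_*$ is the maximum norm if $\alpha=1$ and the Euclidean norm if $\alpha=2$. All constants in $O(\cdot)$ are absolute. Dividing $X_k$ and $b_k$ by $\sigma_k$, and multiplying $\lambda_k$ by it, we assume $\sigma_k=1$ wherever $\sigma$ is not displayed.

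## 2 On the conservatism of convex bounds

We start with two classical facts. For admissible $X$ and $u>0$,

$$\mathbb P\Big[\max_n\sum_{k\le n}\lambda_kX_k\ge u\Big]\le u^{-\alpha}\sum_k(\lambda_k\sigma_k)^\alpha.\tag{3}$$

This is Kolmogorov's inequality if $\alpha=2$, and the maximal inequality for nonnegative martingales if $\alpha=1$.

For $a>0$, let $Y_a$ equal $a$ with probability $1/(1+a^\alpha)$, and $-a^{1-\alpha}$ otherwise. This variable is centered and satisfies (1). Put $\psi_a(s)=\ln\mathbb E[e^{sY_a}]$.

**Proposition 2.1** (Hoeffding [11], Bennett [2]). *If a centered variable $X\le a$ satisfies (1), then $\ln\mathbb E[e^{sX}]\le\psi_a(s)$ for all $s\ge0$.*

The same bound holds for a truncated coordinate $\min(X_k,a)$. Indeed, shrinking its negative part produces a larger variable that is centered and satisfies the assumptions.

For $0\le x\le a$, let $\nu_{a,x}$ be the law with the same support as $Y_a$ and mean $x$. It is an exponential tilt of the law of $Y_a$, with infinite parameter when $x=a$. Its density $f$ with respect to that law equals $1+a^{\alpha-1}x$ at the upper point and $1-x/a$ at the lower point. Its relative entropy is

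$$I_a(x)=\mathbb E[(f\ln f-f+1)(Y_a)]=\sup_{s\ge0}\{sx-\psi_a(s)\}.$$

We set $I_a(x)=+\infty$ for $x>a$.

**Lemma 2.2** (Study of $I_a$).

1. *If $a\le b$, then $I_b\le I_a$.*
2. *If $1\le\vartheta\le2$ and $0\le x\le a/3$, then $I_a(\vartheta x)\le\vartheta^3I_a(x)$.*
3. *If $f\le B$, then the variance of $\ln f$ under $\nu_{a,x}$ is at most $(2+\ln B)I_a(x)$. Moreover, $x\le B$ if $\alpha=1$, and $x^2\le2BI_a(x)$ if $\alpha=2$.*

*Proof.* Proposition 2.1 gives $\psi_a\le\psi_b$, hence the first item.

We have $I_a(0)=I_a'(0)=0$ and $1/I_a''(u)=(a-u)(u+a^{1-\alpha})$. For $u\le a/3$, it follows that
$$\frac{I_a''(\vartheta u)}{I_a''(u)}\le\frac{a-u}{a-\vartheta u}\le\vartheta.$$
Integrating twice gives the second item.

For all real $y$, we have $y^2\le(2+y_+)(y-1+e^{-y})$. Taking $y=\ln f$ and integrating against $\nu_{a,x}$ gives the variance bound. Finally, $1+a^{\alpha-1}x\le B$. This settles the case $\alpha=1$, and for $\alpha=2$ it gives $I_a''\ge1/B$ on $[0,x)$. ∎

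The Chernoff approximation, which for $\alpha=2$ is the refined Bennett approximation of [13], is the constraint

$$\inf_{t>0}\frac{\ln(1/\tau)+\sum_k\psi_{b_k}(t\lambda_k)}{t}=\max\Big\{\langle\lambda,m\rangle:\ m\ge0,\ \sum_kI_{b_k}(m_k)\le\ln\frac1\tau\Big\}\le d.\tag{4}$$

The CVaR approximation requires $\inf_z\{z+\mathbb E(\langle\lambda,X\rangle-z)_+/\tau\}\le d$ for every admissible $X$.

**Proposition 2.3.**

1. *For all $\tau,\tau'\in(0,1)$, there is an instance in which (4) rejects a point of $F_{\tau'}$.*
2. *For all $\tau\le1/8$, there is an instance in which the CVaR approximation rejects a point of risk at most $432\,\tau^{1+1/\alpha}$.*

*Proof.* For the first item, take $N=1$, $\lambda=1$ and $d=(\tau')^{-1/\alpha}$. By (3), the risk is at most $\tau'$. For fixed $x$,
$$I_b(x)\le\frac{1+b^{\alpha-1}x}{1+b^\alpha}\ln(1+b^{\alpha-1}x)\longrightarrow0\qquad(b\to\infty).$$
Thus $m=2d$ is allowed in (4) when $b$ is large.

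For the second item, put $\delta=\tau^{1/\alpha}$. Take $\lambda=(1,1)$, $d=1$, $b=(1-\delta,3)$, $\sigma_1^\alpha=2\tau$ and $\sigma_2^\alpha=36\tau\delta$. By (3), every admissible $X$ satisfies
$$\mathbb P[X_1+X_2>1]\le\mathbb P[X_2>\tfrac12]+\mathbb P[X_1>\tfrac12]\,\mathbb P[X_2>\delta]\le432\,\tau\delta.$$
Now let $X_1,X_2$ be centered two-point variables, equal to $b_1,b_2$ with probabilities $\tau$ and $2\tau\delta$. They are admissible, with lower values at least $-2\tau$ and $-12\tau\delta$. The event $E=\{X_1>0\}\cup\{X_2>0\}$ has probability at least $\tau$, and
$$\mathbb E[(X_1+X_2-1)\mathbf 1_E]\ge2\tau\delta(2-2\tau)-\tau(\delta+12\tau\delta)>0.$$
The CVaR is at least $\mathbb E[X_1+X_2\mid E]$, so it exceeds $1$. ∎

We say that a set $G$ of coordinates *reaches the level $u$ at price $c$* if some admissible $X$ satisfies $\mathbb P[\sum_{k\in G}\lambda_kX_k\ge u]\ge e^{-c}$. Every set reaches $0$ at price $0$. By independence, levels and prices add over disjoint sets.

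**Lemma 2.4** (One jump). *Let $u>0$ and $0<\beta\le1$. Suppose that $\lambda_kb_k\ge u$ for all $k\in G$, and that $V:=\sum_{k\in G}(\lambda_k\sigma_k)^\alpha\ge\beta u^\alpha$. Then $G$ reaches $(1-\beta)u$ at price $\ln(4/\beta)$.*

*Proof.* Put $p_k=\beta(\lambda_k\sigma_k)^\alpha/(2V)\le1/2$. Let $\lambda_kX_k$ equal $u$ with probability $p_k$, and $-up_k/(1-p_k)$ otherwise. Condition (1) holds because $u^\alpha p_k/(1-p_k)\le(\lambda_k\sigma_k)^\alpha$. The negative values sum to at least $-\beta u$. Some term equals $u$ with probability at least $1-e^{-\beta/2}\ge\beta/4$. ∎

The next family of instances gives both lower bounds of this paper.

**Lemma 2.5.** *Let $q\ge3$ be an integer and $\pi$ a positive probability vector. Set $b_k=1$ and $\sigma_k^\alpha=\pi_kq^{-\alpha-1}$. For $y\in[0,1]^N$, put $\lambda_k(y)=1-1/q+3y_k$.*

1. *If $\pi(\{k:y_k\ge1/q\})\ge1/2$, then $p(\lambda(y),1)\ge q^{-\alpha-1}/8$.*
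2. *If $y$ is the indicator of a set $A$ with $\pi(A)\le2/q$, then $p(\lambda(y),1-\frac1{2q})=O(q^{-\alpha-2})$.*

*Proof.* For the first item, apply Lemma 2.4 to $G=\{k:y_k\ge1/q\}$, with $u=1+2/q$ and $\beta=q^{-\alpha-1}/2$. Here $(1-\beta)u>1$.

For the second item, write $\xi_k=\lambda_k(y)X_k$ and $S=\sum_k\xi_k$, and note that $\lambda_k(y)\le4$. If $S>1-\frac1{2q}$, one of the following events occurs. We bound each of them with (3).

- Some $k\in A$ has $\xi_k>1/4$. This has probability $O(\pi(A)q^{-\alpha-1})$.
- Some $k\notin A$ has $\xi_k>1/4$ and $S-\xi_k>\frac1{2q}$. (Recall that $\xi_k\le1-1/q$ for such $k$.) By independence, this has probability $O(q^{-\alpha-1}\cdot q^{-1})$.
- All $\xi_k$ are at most $1/4$, and $S>3/4$. As in [12], stop when the partial sum first exceeds $1/4$. It is then at most $1/2$, so the remaining terms sum to more than $1/4$. This has probability $O(q^{-2\alpha-2})$. ∎

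**Theorem 2.6.** *There are absolute constants $C,\tau_0>0$ such that, for every $\tau\le\tau_0$, some instance admits no convex set $K$ with $F_{C\tau^\eta}\subseteq K\subseteq F_\tau$.*

*Proof.* Let $q$ be the largest integer with $q^{-\alpha-1}/8>\tau$, so that $q^{-\alpha-2}=O(\tau^\eta)$. Apply Lemma 2.5 with $N=q$ and $\pi$ uniform. For each basis vector $e_k$, the point $(\lambda(e_k),1)$ lies in $F_{C\tau^\eta}$. The average of these points corresponds to $y=(1/q,\dots,1/q)$, and has risk greater than $\tau$. ∎

## 3 Computing an optimal convex confidence bound

We now construct a convex bound that matches Theorem 2.6. As in the method of Fuk and Nagaev [6], a large value of the sum is split into a few jumps and a bulk, and the bulk is treated by Chernoff's inequality. To obtain a tight convex bound, we distinguish jumps carried by a single coordinate from jumps shared among many.

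**Construction.** Fix the absolute constants

$$\theta=10^{-6},\qquad r=8/\theta,\qquad M=4001r,\qquad\gamma=\frac1{4(M+2)},\qquad\omega=\frac{\gamma}{200r}.$$

Let $L_0$ be a sufficiently large absolute integer; the words "for large $L$" below refer to its choice. Put

$$L=\max\Big\{L_0,\Big\lceil\ln\frac{1300}{\omega\tau}\Big\rceil\Big\},\qquad R=e^{\theta L},\qquad H=\{k:b_k>R^2\}.$$

Coordinates in $H$ are called *heavy*, and the others *light*.

To avoid enumerating sets of coordinates, we use hashing, in the spirit of color-coding [1]. Put $\varepsilon_0=1/(300r^2)$ and $n_0=\lceil\log_2(2N)\rceil$. Fix $n_0$ maps from $\{1,\dots,N\}$ to an alphabet of size $4^{1/\varepsilon_0}$, such that any two indices have the same image under at most $\varepsilon_0n_0$ of them. Gilbert's greedy construction [7] finds such maps in polynomial time, because a given word of length $n_0$ agrees in more than $\varepsilon_0n_0$ positions with at most a fraction $2^{-n_0}$ of all words. The *cells* of a map $h$ are the nonempty sets $H\cap h^{-1}(j)$.

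A *scenario* consists of the following data.

- A number of jumps $n\in\{0,\dots,r\}$, with costs satisfying $\theta L/4\le c_i\le c_1$ for $1\le i\le n$. The cost $c_1$ is an integer, and each other cost is either $c_1$ or an integer power of $1.05$. We set $c_1=0$ if $n=0$, and we require
$$c_0:=\tfrac{10}9(L-c_1)-\sum_{i\ge2}c_i\ \ge1.\tag{5}$$
- One of the maps $h$, a label *single* or *shared* for each jump, and distinct cells $B_i$ of $h$ for the single jumps. We denote by $W$ the set of heavy coordinates outside these cells.

The *points* of the scenario are the vectors $x=m+x^1+\dots+x^n$ of the following form.

- **Bulk.** The vector $m\ge0$ vanishes on the cells $B_i$, and satisfies $\sum_kI_{b_k}(m_k)\le c_0$ and $\|m_W\|_*\le R$.
- **Single jump.** $x^i=\min(b_k,e^{c_i/\alpha})\,e_k$ for some $k\in B_i$.
- **Shared jump.** $x^i_k=w^i_k\min\big(b_k,(e^{c_i}/w^i_k)^{1/\alpha}\big)$, where $w^i$ is a probability vector on $W$ with entries at most $\omega$. Here $x^i_k=0$ if $w^i_k=0$.

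Let $U_\tau$ be the set of all points of all scenarios, and define

$$\rho_\tau(\lambda)=\max_{x\in U_\tau}\langle\lambda,x\rangle.\tag{6}$$

This function is convex, continuous, positively homogeneous and nondecreasing. Until Theorem 3.6, we fix $\lambda$ with positive entries.

**Truncated tilts.** For $D\ge\sqrt R$ and $t\in(0,\infty]$, put $a_k(t)=b_k$ if $k$ is light, and

$$a_k(t)=\min\Big\{b_k,\ \max\Big(D^{1/\alpha},\frac{\ln D}{t\lambda_k}\Big)\Big\}\qquad\text{if }k\text{ is heavy}.$$

Let $K_k(t)$ be the relative entropy of the exponential tilt of $Y_{a_k(t)}$ with parameter $t\lambda_k$. The function $K_k$ is continuous on $(0,\infty]$ and tends to $0$ as $t\to0$. Moreover, $K_k(\infty)=\ln(1+a_k(\infty)^\alpha)$.

**Lemma 3.1.** *Let $k$ be heavy, $a=a_k(t)$ and $s=t\lambda_k$.*

1. *Every tilt of $Y_a$ with parameter in $[0,s]$ has density at most $1+D$.*
2. *If $a<b_k$, then $a^{-\alpha}\le K_k(t)/D$.*
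3. *If $a<b_k$, $D=R^4$ and $t<\infty$, then $sx\le\psi_a(s)+(\alpha-1)x^2/(4R^2)$ for $0\le x\le2R$.*

*Proof.* Put $y=sa$. The density is at most $\min(1+a^\alpha,e^y)$, and either $a^\alpha\le D$ or $e^y\le D$. This proves the first item.

If $a<b_k$, then both $a^\alpha\ge D$ and $e^y\ge D$. At parameter $s$, the density at the upper point is therefore $f\ge(a^{-\alpha}+e^{-y})^{-1}\ge D/2$. Hence, for large $L$,
$$K_k(t)\ge\frac{f\ln f-f+1}{1+a^\alpha}\ge Da^{-\alpha}.$$

For the third item, we have $a\ge R^2$ and $y\ge4\ln R$. Using $e^{-v}\ge1-v$ at the lower point,
$$\psi_a(s)\ge\ln\Big(1+\frac{e^y-1-y}{1+a^\alpha}\Big)\ge\ln\Big(1+\frac{e^y}{4a^\alpha}\Big).$$
Suppose that $e^y\le4a^\alpha$. Since $e^y\ge R^2e^{y/2}\ge8R^2y^\alpha$, we get $\psi_a(s)\ge e^y/(8a^\alpha)\ge R^2s^\alpha$. The claim follows from $x\le R^2$ if $\alpha=1$, and from $sx\le R^2s^2+x^2/(4R^2)$ if $\alpha=2$.

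Otherwise $\psi_a(s)\ge\ln2$, so $y\le\psi_a(s)+\ln(4a^\alpha)\le\psi_a(s)\log_2(8a^\alpha)$. As $x\le2\sqrt a$, we obtain $sx\le2y/\sqrt a\le\psi_a(s)$ for large $L$. ∎

**Validity of the bound.**

**Proposition 3.2.** *Every admissible $X$ satisfies $\mathbb P[\langle\lambda,X\rangle>\rho_\tau(\lambda)]\le\tau$.*

*Proof.* Take $D=\sqrt R$. Choose a finite $t$ with $\sum_{k\in H}K_k(t)=L^2$ if there is one, and $t=\infty$ otherwise. In both cases this sum is at most $L^2$. Fix $a_k=a_k(t)$, and say that $k$ *jumps* if $X_k>a_k$. Only heavy coordinates with $a_k<b_k$ can jump. With $\underline c=\lceil\theta L/4\rceil$, inequality (3) and Lemma 3.1 give, for large $L$,

$$\sum_k\mathbb P[k\text{ jumps}]\le L^2/D\le e^{-\underline c}.\tag{7}$$

*Step 1: the bulk.* Let $J\subseteq H$ with $|J|\le r$, and let $0\le\ell\le2L$. We claim that some $m=m(J,\ell)\ge0$, vanishing on $J$, satisfies

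$$\sum_kI_{b_k}(m_k)\le\ell,\qquad\|m_H\|_*\le\frac R2,\qquad\mathbb P\Big[\sum_{k\notin J}\lambda_k\min(X_k,a_k)>\langle\lambda,m\rangle\Big]\le e^{-\ell}.\tag{8}$$

Keep the $a_k$ fixed, and tilt the laws of $Y_{a_k}$, $k\notin J$, with parameters $t'\lambda_k$, where $0\le t'\le t$. Let $m$ be the vector of tilted means. The total relative entropy is continuous in $t'$ and vanishes at $0$. If $t<\infty$, it is at least $L^2-r\ln(1+D)\ge\ell$ at $t'=t$.

If this entropy equals $\ell$ at some finite $t'$, use that value. Then $\ell=t'\langle\lambda,m\rangle-\sum_{k\notin J}\psi_{a_k}(t'\lambda_k)$, and Chernoff's inequality gives the last bound in (8). Otherwise $t=\infty$, and we use $t'=\infty$. Then $m_k=a_k$ for $k\notin J$, the entropy is at most $\ell$, and the event in (8) is empty.

In both cases, the first bound follows from Lemma 2.2(1). By Lemmas 3.1(1) and 2.2(3), $\|m_H\|_*$ is at most $1+D$ if $\alpha=1$, and at most $\sqrt{4(1+D)L}$ if $\alpha=2$. This proves (8) for large $L$.

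*Step 2: the cost of a jump.* For an integer $c\ge\underline c$ and $u>0$, put

$$\Phi_c(u)=\sum_{k\in H:\ \lambda_kb_k\ge u}\min\big(e^c(\lambda_k/u)^\alpha,\ \omega\big),\qquad u_c=\sup\{u>0:\Phi_c(u)\ge3\},$$

with $\sup\emptyset=0$. The function $\Phi_c$ is nonincreasing and left-continuous, so $\Phi_c(u_c)\ge3$ whenever $u_c>0$. The *cost* of a jump at $k$ is the least integer $c\ge\underline c$ such that $X_k\le e^{c/\alpha}$ or $\lambda_kX_k\le u_c$.

For $u>u_c$, inequality (3) gives
$$\sum_{k\in H}\mathbb P[X_k>e^{c/\alpha},\ \lambda_kX_k\ge u]\le\sum_{k\in H:\ \lambda_kb_k\ge u}\min\big(e^{-c},(\lambda_k/u)^\alpha\big)\le\frac{e^{-c}\Phi_c(u)}\omega\le\frac{3e^{-c}}\omega.$$
Letting $u\downarrow u_c$ bounds the expected number of jumps of cost $c+1$. Together with (7), this yields

$$\sum_k\mathbb P[k\text{ jumps with cost }c]\le Ae^{-c}\quad\text{for all }c\ge\underline c,\qquad A:=9/\omega.\tag{9}$$

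*Step 3: the bad event.* Let $J=\{k_1,\dots,k_n\}$ be the set of jumps, with costs $c_1\ge\dots\ge c_n$, and $c_1=0$ if $n=0$. Put
$$\Sigma=\sum_{i\ge2}c_i,\qquad\ell=\tfrac{20}{19}(L-1-c_1)-\Sigma.$$
If $\ell\ge0$, then $n\le r$ and $\ell\le2L$. Call the outcome *bad* if $\ell<0$, or if $\ell\ge0$ and the event in (8) occurs for $m(J,\ell)$.

For fixed $J$ and $\ell$, the event in (8) is independent of $X_J$. Summing over $k_1,\dots,k_n$ and using (9), a bad outcome with given costs has probability at most $A^ne^{-c_1-\Sigma-\ell_+}$. Moreover,
$$\Sigma+\ell_+=\max\big\{\Sigma,\ \tfrac{20}{19}(L-1-c_1)\big\}\ge\frac\Sigma{100}+1.04\,(L-1-c_1)_+.$$
For large $L$, we have $A\sum_{c\ge\underline c}e^{-c/100}\le1/2$. Summing first over $n,c_2,\dots,c_n$, we obtain
$$\mathbb P[\text{bad}]\le2A\sum_{c_1\ge0}e^{-c_1-1.04(L-1-c_1)_+}\le144Ae^{-L}\le\tau.$$

*Step 4: the other outcomes.* Fix an outcome that is not bad, and put $m=m(J,\ell)$. Then
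$$\langle\lambda,X\rangle\le\langle\lambda,m\rangle+\sum_i\lambda_{k_i}X_{k_i}.$$
We construct a point of $U_\tau$ whose value is at least the right-hand side.

Label $i$ single if $X_{k_i}\le e^{c_i/\alpha}$, and shared otherwise. For a shared $i$, we have $0<\lambda_{k_i}X_{k_i}\le u_{c_i}$. Let $\tilde w^i$ be the vector of summands of $\Phi_{c_i}(u_{c_i})$, restricted to $H\setminus J$. Its mass is at least $3-r\omega\ge2$.

The vectors $\tilde w^i$ and $(\lambda_km_k)_{k\in H}$ form at most $r+1$ measures on $H\setminus J$. Choose $h$ uniformly among the $n_0$ maps. Two elements of $J$ share a cell with probability at most $r^2\varepsilon_0$. For each measure, the cells meeting $J$ carry more than $1/100$ of its mass with probability at most $100r\varepsilon_0$, by Markov's inequality. Since $(r^2+100r(r+1))\varepsilon_0<1$, some $h$ avoids all these events. We use this map.

- For a single $i$, let $B_i$ be the cell of $k_i$, and choose $k=k_i$. Then $\langle\lambda,x^i\rangle\ge\lambda_{k_i}X_{k_i}$.
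- For a shared $i$, we have $\tilde w^i(W)\ge1$. Normalize $\tilde w^i_W$ to a probability vector $w^i\le\tilde w^i$. On its support, $\lambda_k\min(b_k,(e^{c_i}/w^i_k)^{1/\alpha})\ge u_{c_i}$. Hence $\langle\lambda,x^i\rangle\ge u_{c_i}\ge\lambda_{k_i}X_{k_i}$.
- Set $m$ to zero on the cells $B_i$, and multiply it by $100/99$ on $W$. This does not decrease $\langle\lambda,m\rangle$. The norm on $W$ is now at most $R$, and the entropy is at most $1.05\,\ell$ by Lemma 2.2(2).

Finally, round each $c_i$, $i\ge2$, up to the next allowed value. This can only increase $x^i$. The resulting scenario has
$$c_0\ge\tfrac{10}9\big(1+\tfrac{19}{20}(\ell+\Sigma)\big)-1.05\,\Sigma\ge1+1.05\,\ell.$$
Thus $m+\sum_ix^i\in U_\tau$, and $\langle\lambda,X\rangle\le\rho_\tau(\lambda)$. ∎

**Tightness guarantees.** Each part of a point of $U_\tau$ can be realized at nearly its nominal price if a deficit is allowed, or with a surplus if a higher price is paid. The next two lemmas compare this deficit with this surplus.

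**Lemma 3.3** (Bulk). *Let $m\ge0$ be supported on $G$, with $\sum_kI_{b_k}(m_k)\le\ell\le2L$ and $\|m_H\|_*\le2R$. Put $z=\langle\lambda,m\rangle$. There is $\delta_0\ge0$ such that:*

1. *$G$ reaches $z+\delta_0$ at price $\ell+L/20+1$;*
2. *if $G$ contains only light coordinates, it also reaches $z-4000\delta_0$ at price $\frac{10}9\ell+1$.*

*Proof.* Take $D=R^4$. Choose a finite $t$ with $K:=\sum_{k\in G}K_k(t)=\ell+L/40$ if there is one, and $t=\infty$ otherwise. Let $P$ be the product of the laws of $Y_{a_k(t)}$, $k\in G$, and put $S=\sum_{k\in G}\lambda_kX_k$.

If $t=\infty$, then $a_k(\infty)\ge m_k$ for all $k$. All coordinates take their upper value with probability $e^{-K}\ge e^{-\ell-L/40}$. The first item then holds with $\delta_0=\sum_{k\in G}\lambda_ka_k(\infty)-z$.

If $t<\infty$, put $\Lambda=\sum_{k\in G}\psi_{a_k(t)}(t\lambda_k)$, $Z=tS-\Lambda$ and $dQ=e^ZdP$. We use Fenchel's inequality where $a_k(t)=b_k$, and Lemma 3.1(3) elsewhere, to get $tz\le\Lambda+\ell+1$. Define $\delta_0$ by

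$$t(z+\delta_0)=\Lambda+\ell+1+L/100,\qquad\text{so that}\quad t\delta_0\ge L/100.\tag{10}$$

Each marginal of $Q$, light or heavy, has density at most $1+R^4$. By Lemma 2.2(3), the variable $Z$ has mean $K$ and variance at most $5\theta L\cdot3L\le\frac12(L/100)^2$ under $Q$. The event $|Z-K|\le L/100$ therefore has $Q$-probability at least $1/2$, and $P$-probability at least $\frac12e^{-K-L/100}$. On this event $S\ge z+\delta_0$, for large $L$. This proves the first item.

Now suppose that $G$ contains only light coordinates, so that $a_k(t)=b_k$. Let $\nu$ be the product of the laws $\nu_{b_k,m_k}$. Its relative entropy with respect to $P$ is at most $\ell$, and $\mathbb E_\nu S=z$. We claim that $\mathbb E_\nu(S-z)_+\le301\delta_0$.

For $t=\infty$, this follows from $S\le z+\delta_0$. For finite $t$, the variational formula for relative entropy gives
$$\mathbb E_\nu Z_+\le\ell+\ln\mathbb E_Pe^{Z_+}\le\ell+\ln2\le3L.$$
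By (10), $(S-z)_+\le\delta_0+Z_+/t$ and $3L/t\le300\delta_0$, which proves the claim.

Since $\mathbb E_\nu(z-S)_+=\mathbb E_\nu(S-z)_+$, the event $E=\{S\ge z-4000\delta_0\}$ has $\nu(E)\ge9/10$. The entropy inequality $\nu(E)\ln(1/P(E))\le\ell+\ln2$ gives the second item. ∎

Consider next a shared jump with cost $c$ and weights $w$. On the support of $w$, put $Z_k=\lambda_k\min(b_k,(e^c/w_k)^{1/\alpha})$. The value of the jump is $z=\sum_kw_kZ_k$, and

$$\lambda_kb_k\ge Z_k,\qquad\lambda_k^\alpha\ge e^{-c}w_kZ_k^\alpha.\tag{11}$$

Let $u>0$ be the largest number such that $T=\{k:Z_k\ge u\}$ satisfies $w(T)\ge\gamma$. The *deficit* of the jump is $\delta=(z-(1-e^{-c})u)_+$. A *block* of the jump is a set $G\subseteq T$ with $w(G)\ge\omega$.

**Lemma 3.4** (Shared jump). *Every block reaches $z-\delta$ at price $c+O(1)$. Moreover, one of the following holds:*

1. *the union of any two disjoint blocks reaches $z+M\delta$ at price $\eta c+O(1)$;*
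2. *there is a set $E\subseteq W$ such that every subset of $E$ carrying at least half of $\sum_{k\in E}\lambda_k^\alpha$ reaches $z+M\delta$ at price $\eta c+O(1)$.*

*Proof.* By (11), a block satisfies $\sum_{k\in G}\lambda_k^\alpha\ge\omega e^{-c}u^\alpha$. Lemma 2.4 with $\beta=\omega e^{-c}$ gives the first assertion.

Put $\varepsilon=e^{-c/(\alpha+1)}$. Since $c\ge\theta L/4$, we have $2(M+1)\varepsilon\le1$ for large $L$.

*First case: $\delta\le\varepsilon u$.* Apply Lemma 2.4 to one block, at the level $2(M+1)\varepsilon u\le u$, with
$$\beta=\frac{\omega e^{-c}}{(2(M+1)\varepsilon)^\alpha}=\frac{\omega\,\varepsilon}{(2(M+1))^\alpha}\le\frac12.$$
This block reaches $(M+1)\delta$ at price $c/(\alpha+1)+O(1)$. The other block reaches $z-\delta$ at price $c+O(1)$. Adding the two gives the first alternative.

*Second case: $\delta>\varepsilon u$.* Then $z-u=\delta-e^{-c}u$ lies in $[\delta/2,\delta]$. Put $v=u+\delta/(4\gamma)$ and $E=\{k:Z_k\ge v\}$. The indices with $Z_k>u$ have weight less than $\gamma$, so
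$$\sum_{k\in E}w_k(Z_k-u)\ge(z-u)-\gamma(v-u)\ge\delta/4.$$
By (11), $\sum_{k\in E}\lambda_k^\alpha\ge e^{-c}v^{\alpha-1}\delta/4$. For a subset carrying at least half of this sum, Lemma 2.4 applies at the level $v$ with $\beta=e^{-c}\delta/(8v)$. The level reached is
$$v-e^{-c}\delta/8\ge z-2\delta+\delta/(4\gamma)=z+M\delta.$$
Since $v/\delta\le1/\varepsilon+1/(4\gamma)\le1/(\gamma\varepsilon)$, the price is at most $\eta c+O(1)$. ∎

**Proposition 3.5.** *For every $x\in U_\tau$, the set of all coordinates reaches $\langle\lambda,x\rangle$ at price $\eta L+O(1)$.*

*Proof.* Write $x=m+\sum_ix^i$ in some scenario. A single jump at $k$ reaches its value at price $c_i+1$: take $X_k=Y_a$ with $a=\min(b_k,e^{c_i/\alpha})$. The coordinates used in this way are distinct, heavy and outside $W$.

For each shared jump $i$, let $z_i,T_i,\delta_i$ be as above. We first choose $100$ blocks for each shared jump, all disjoint from one another. Scan the coordinates of $W$ in order. End the current segment as soon as it contains a block of some jump that still needs one, and give that block to that jump. For a jump $i$ still in need, each segment uses less than $2\omega$ of the weight $w^i(T_i)$. Since $w^i(T_i)\ge\gamma=200r\omega$ and at most $100r$ segments are required, the scan succeeds. For $1\le j\le100$, let $G^j$ be the union of the $j$-th blocks of all shared jumps. The sets $G^j$ are disjoint.

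Let $z_0,\ell_0$ be the value and the entropy of the light part of $m$, and let $z_W,\ell_W$ be those of $m_W$. Thus $\ell_0+\ell_W\le c_0\le\frac{10}9L$. Let $\delta_0$ be given by Lemma 3.3 for the light part. Let $\delta$ be the largest deficit of a shared jump, with $\delta=0$ if there is none.

*First case: $\delta_0+z_W/100\ge r\delta$.* Here the bulk covers the deficits of the jumps. Choose $j$ such that $G^j$ carries at most $1/100$ of $z_W=\sum_{k\in W}\lambda_km_k$. We use the following disjoint sets.

- The $j$-th block of each shared jump reaches $z_i-\delta$.
- The light coordinates reach $z_0+\delta_0$.
- The set $W\setminus G^j$ reaches $1.01z_W$. To see this, apply Lemma 3.3(1) to $1.03\,m_{W\setminus G^j}$. Its value is at least $1.03\cdot0.99\,z_W$, its norm is at most $2R$, and its entropy is at most $1.1\,\ell_W$ by Lemma 2.2(2).

With the single jumps, the total level is at least $\langle\lambda,x\rangle$. By (5), the total price is at most
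$$\sum_{i\ge1}c_i+1.1\,c_0+\frac L{10}+O(1)\le\Big(\frac{11}9+\frac1{10}\Big)L+O(1)\le\eta L+O(1).$$

*Second case: $\delta_0+z_W/100<r\delta$.* Here one jump covers all the deficits. Fix a shared jump $i_*$ with deficit $\delta$, and apply Lemma 3.4 to it.

Under the first alternative, $i_*$ uses its first two blocks, and the other shared jumps use their first blocks. Under the second alternative, choose $j$ such that $G^j$ carries at most half of $\sum_{k\in E}\lambda_k^\alpha$. Then $i_*$ uses $E\setminus G^j$, and the other shared jumps use their $j$-th blocks. In both situations the sets are disjoint, $i_*$ reaches $z_{i_*}+M\delta$, and every other shared jump reaches $z_i-\delta$.

The light coordinates reach $z_0-4000\delta_0$ by Lemma 3.3(2), and we give up $z_W$ altogether. The total shortfall is at most
$$4000\delta_0+z_W+r\delta\le4001r\delta=M\delta,$$
so the total level is again at least $\langle\lambda,x\rangle$. Since $c_{i_*}\le c_1$ and $(10/9)^2<\eta$, the total price is at most
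$$\sum_{i\ge1}c_i+(\eta-1)c_1+\tfrac{10}9c_0+O(1)\le\eta c_1+\big(\tfrac{10}9\big)^2(L-c_1)+O(1)\le\eta L+O(1).\qquad∎$$

The main result follows from Propositions 3.2 and 3.5.

**Theorem 3.6.** *There is an absolute constant $\kappa>0$ such that, in both models (1), for all $N,b,\sigma$ and $\tau\in(0,1)$, the convex function (6) satisfies*
$$F_{\kappa\tau^\eta}\subseteq\{(\lambda,d)\in\mathbb R_+^N\times\mathbb R:\rho_\tau(\lambda)\le d\}\subseteq F_\tau.$$
*The middle set is the projection of a system of linear, second-order cone and exponential cone constraints of total size $O(N\ln(2N)\ln(2/\tau))$.*

*Proof.* Proposition 3.2 extends to all $\lambda\ge0$ by continuity of $\rho_\tau$ and Fatou's lemma. This gives the right inclusion.

Suppose that $\rho_\tau(\lambda)>d$. Let $\lambda'=\lambda+\epsilon\mathbf 1$, with $0<\epsilon\sum_kb_k<\rho_\tau(\lambda)-d$. Since $X_k\le b_k$, the event $\langle\lambda',X\rangle\ge\rho_\tau(\lambda')$ implies $\langle\lambda,X\rangle>d$. Proposition 3.5 then gives $p(\lambda,d)\ge e^{-\eta L-O(1)}$. As $L\le\ln(1/\tau)+O(1)$, this exceeds $\kappa\tau^\eta$ for a suitable absolute $\kappa$, which gives the left inclusion. The conic formulation is derived in Appendix A. ∎

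**Remark 3.1.** In the second-order model, any convex combination of decisions of risk at most $\epsilon$ therefore has risk $O(\epsilon^{3/4})$, whatever the dimension and the number of decisions. In the first-order model the bound is $O(\epsilon^{2/3})$. Both orders are attained, by the proof of Theorem 2.6.

## 4 Application to Chance-Constrained Programming

### 4.1 Programs with individual chance constraints

Consider the problem

$$\mathrm{opt}(\tau_1,\dots,\tau_J)=\inf\big\{f(y):\ y\in\mathcal Y,\ \ p_j(\lambda_j(y),d_j(y))\le\tau_j\text{ for }1\le j\le J\big\}.\tag{CCP}$$

The maps $\lambda_j$ and $d_j$ are affine. Each constraint either follows one of the models (1), with $\lambda_j\ge0$ on $\mathcal Y$, or follows the *two-sided model*. In the latter, the coordinates are independent and centered, $|X_k|\le b_k$, $\mathbb E[X_k^2]\le\sigma_k^2$, and the weights may have any sign. There we take $\alpha=2$, and assume without loss of generality that $\sigma_k\le b_k$.

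**Proposition 4.1.** *Replace each chance constraint of* (CCP) *by the convex constraint $\rho_{\tau_j}(|\lambda_j(y)|)\le d_j(y)$. Every feasible point of the new problem is feasible for* (CCP)*, and its optimal value $v$ satisfies*
$$\mathrm{opt}(\tau_1,\dots,\tau_J)\le v\le\mathrm{opt}(\kappa\tau_1^{\eta_1},\dots,\kappa\tau_J^{\eta_J}),$$
*where $\eta_j$ is the exponent of the model of constraint $j$.*

*Proof.* Only the two-sided model needs an argument. The function $\rho_\tau(|\cdot|)$ is convex because $\rho_\tau$ is convex and nondecreasing. The model is invariant under sign changes, so we may assume $\lambda\ge0$. It is contained in the second-order model, which gives validity.

For tightness, note that $b_k\ge1$ after normalization. The proof of Proposition 3.5 uses only the zero variable, variables $Y_a$ with $1\le a\le b_k$, and the variables of Lemma 2.4. All of these satisfy $|X_k|\le b_k$. ∎

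This covers both applications in [13]. The robust Support Vector Machine problem becomes a conic program, and the binary knapsack problem becomes a mixed-integer conic program. In each case, the solution is safe at level $\tau$ and is at least as good as the exact distributionally robust optimum at level $\kappa\tau^{4/3}$.

### 4.2 Optimality among polynomial-time methods

Theorem 2.6 leaves open the possibility of a better nonconvex method. To exclude it, we use the following theorem of Dinur, Guruswami, Khot and Regev [5]. For every fixed $q\ge3$ and $\epsilon>0$, given a $q$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish between two cases: some vertex cover has weight at most $\frac1{q-1}+\epsilon$, or every vertex cover has weight at least $1-\epsilon$.

**Theorem 4.2.** *There are absolute constants $C,\tau_0>0$ such that the following holds for each fixed $\tau\le\tau_0$. Given rational numbers $b_k,\sigma_k^\alpha$ and a polytope $\Pi\subset\mathbb R_+^N$ defined by rational inequalities, it is NP-hard to distinguish between the following cases:*

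1. *some $\lambda\in\Pi$ has $p(\lambda,1)\le C\tau^\eta$;*
2. *every $\lambda\in\Pi$ has $p(\lambda,1)>\tau$.*

*Proof.* Choose $q$ as in the proof of Theorem 2.6, and $0<\epsilon\le1/2$ with $\frac1{q-1}+\epsilon\le2/q$. Given a $q$-uniform hypergraph with vertex weights $\pi$, take the data of Lemma 2.5 and
$$\Pi=\Big\{\lambda(y):\ y\in[0,1]^N,\ \ \sum_{k\in e}y_k\ge1\text{ for every edge }e\Big\}.$$
The indicator of a vertex cover of weight at most $2/q$ gives a point of risk $O(q^{-\alpha-2})=O(\tau^\eta)$, by Lemma 2.5(2).

Conversely, for every feasible $y$, the set $\{k:y_k\ge1/q\}$ is a vertex cover. If all covers have weight at least $1/2$, Lemma 2.5(1) shows that every point of $\Pi$ has risk at least $q^{-\alpha-1}/8>\tau$. ∎

**Remark 4.1.** In the first case, the constraint holds even with the smaller threshold $1-\frac1{2q}$. The hardness is therefore not an effect of numerical precision. It also applies to the search problem: in these instances, any point of $\Pi$ with risk at most $\tau$ yields a vertex cover of weight less than $1/2$.

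## 5 Conclusion and perspectives

For independent coefficients with known means, variances and upper bounds, convexity costs exactly the passage from $\tau$ to $\tau^{4/3}$, up to absolute constants. The same loss is unavoidable for polynomial-time methods unless P = NP, and it is attained by a conic formulation of nearly linear size. With means and supports only, the exponent is $3/2$.

The absolute constants in our construction are very unfavorable, and we make no claim about its numerical performance. Finding a formulation with the same exponent and moderate constants is a natural next step. We have also only bounded the exponent of the worst-case CVaR approximation from below, and we have not treated joint chance constraints.

## Appendix A. Conic reformulation

There are $O(\ln(2N))$ choices of $h$ and $O(L)$ choices of $c_1$. The other costs lie in $[\theta L/4,L]$, so each has $O(1)$ allowed values. The number of jumps, their labels and their cells also have $O(1)$ choices. Hence there are $O(L\ln(2N))$ scenarios. We discard those without points, namely those with a shared jump and $|W|<1/\omega$.

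The constraint $\rho_\tau(\lambda)\le d$ says that, in each scenario, the maximal values of the bulk and of the jumps sum to at most $d$. It remains to represent the epigraph of each of these values with size $O(N)$.

**Bulk.** Since $c_0\ge1$, Slater's condition holds. By Lagrange duality, the maximal value is

$$\min\Big\{c_0z+R\|\mu\|_\alpha+\sum_{k\in H^c\cup W}z\,\psi_{b_k}\Big(\frac{\lambda_k-\mu_k}z\Big):\ z\ge0,\ \ 0\le\mu\le\lambda,\ \ \mu_k=0\text{ for }k\notin W\Big\},$$

where $z\psi_b(v/z)=bv$ at $z=0$. As in [13], the inequality $z\psi_b(v/z)\le u$ is expressed with two exponential cones, through
$$z\,e^{(bv-u)/z}+b^\alpha z\,e^{(-b^{1-\alpha}v-u)/z}\le(1+b^\alpha)z.$$

**Single jump.** The maximal value is $\max_{k\in B_i}\lambda_k\min(b_k,e^{c_i/\alpha})$, a maximum of at most $N$ linear forms.

**Shared jump.** Each $x^i_k$ is nondecreasing in $w^i_k$, and $|W|\ge1/\omega$. We may thus relax $w^i(W)=1$ to an inequality. The maximal value is then the maximum of $\sum_{k\in W}\lambda_kx_k$ subject to
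$$0\le x_k\le b_kw_k,\qquad x_k^\alpha\le e^{c_i}w_k^{\alpha-1},\qquad w_k\le\omega\quad(k\in W),\qquad w(W)\le1.$$
This is a bounded and strictly feasible linear program if $\alpha=1$, and a bounded and strictly feasible second-order cone program if $\alpha=2$. By conic duality [8], its dual represents the required epigraph, with size $O(N)$ and constraints that are jointly conic in $\lambda$ and the dual variables.
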